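# On end-to-end learning of a class of arbitrarily deep networks with no shallow approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We exhibit a class of ReLU networks of constant width and depth $\Theta(L)$, with skip connections to the output, which a noisy stochastic gradient method learns in time polynomial in $L$ from every initialization of the trainable hidden parameters. The method updates all layers together and sees one noisy label per input. On the same class, networks of polynomial size and depth $o(L/\log L)$ are asymptotically no better than the zero predictor, and neither is any method with subexponentially many fixed features. Thus an exponential benefit of depth can be reached by training.

## 1 Introduction

Skip connections make very deep networks trainable in practice. Nguyen, Mukkamala and Hein (2019) proved that wiring as many hidden units to the output as there are training samples removes all bad local valleys. Their proof uses the hidden layers only as a source of generic features, and their experiments show more than it explains. Stochastic gradient descent (SGD) trains a skip network of width 10 and depth 150. Moreover, training the hidden layers generalizes much better than leaving them random. The authors proposed their networks as a test bed for understanding this gap.

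The underlying question is whether gradient training can put a long, narrow stack of layers to use. Such stacks represent functions for which shallow networks need exponential size (Telgarsky, 2016), but gradient descent from standard initialization provably fails on Telgarsky's example (Malach et al., 2021). Separations achieved by training compare two with three layers (Safran and Lee, 2022), or constant with logarithmic depth under layerwise training (Ren et al., 2026). Daniely (2026) reaches polynomial depth, using layerwise training and labels for the intermediate levels.

**Contributions.** We study a chain of $L$ piecewise linear units, each connected to the output, with $2L$ trainable parameters. We prove that one gradient method learns every such network whose skip connections have comparable strength. It uses a common step size for all hidden layers and a common $\ell_1$ penalty on the output weights, both decaying geometrically. It receives no intermediate labels and never freezes a layer.

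Both depth and training of the hidden layers are necessary. To explain half the variance of the target, a ReLU network of depth $q$ needs $e^{\Omega(L/q)}-1$ units, and a random feature or kernel method needs $e^{\Omega(L)}$ features or samples. Training succeeds although the loss does have bad local valleys.

As in Telgarsky's construction, the input is one-dimensional. The trainable hidden parameters are biases, and we use the square loss.

## 2 Description of network architecture

Let $\sigma$ be the triangle wave with $\sigma(z)=z$ on $[-1,1]$ and $\sigma(z+2)=-\sigma(z)$. Put $\Lambda=|\sigma|=\operatorname{dist}(\cdot,2\mathbb Z)$. Fix a power of two $A\ge8$ and let $\sigma_l(t)=A^{-l}\sigma(A^lt)$, which has slopes $\pm1$. For $x\in[0,1]$ and $b,V\in\mathbb R^L$, the network is
$$f_0=x,\qquad f_l=\sigma_l(|f_{l-1}|+b_l),\qquad G=\sum_{l=1}^LV_lf_l .$$
In the rescaled variables $\theta_l=A^lb_l$, $v_l=A^{-l}V_l$ and $h_l=A^lf_l$, all layers have the same form:
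$$z_l=A|h_{l-1}|+\theta_l,\qquad h_l=\sigma(z_l),\qquad G=\sum_{l=1}^Lv_lh_l .$$

This is a ReLU network of width two and depth $L(1+\log_2A)$. Indeed, reduce $\theta_l$ modulo 4, so that $z_l+3\in[0,2A]$. Apply the maps $t\mapsto|t-a|$ to $z_l+3$ for $a=A,A/2,\dots,2,1$ in turn. The last two results are $1+h_l$ and $|h_l|$, and each absolute value is a sum of two ReLUs.

Throughout, $x$ is uniform on $[0,1]$. We write $\langle F,F'\rangle=3\,\mathbb E[FF']$, with norm $\|\cdot\|$, and use $|\cdot|$ for the Euclidean norm. With $s_l=\Lambda'(z_l)\in\{\pm1\}$, almost surely
$$J_{jl}:=\frac{\partial f_l}{\partial b_j}=\sigma'(z_l)\,s_j\cdots s_{l-1}\qquad(j\le l).$$

**Lemma 2.1.** *For every $b$ and $l$, the variables $s_1,\dots,s_{l-1}$ and $z_l\bmod4$ are independent and uniform. Consequently, $h_l$ is orthogonal to every bounded function of $(s_1,\dots,s_{l-1},z_l\bmod2)$, and $h_1,\dots,h_L$ are orthonormal.*

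**Proof.** The first claim holds for $l=1$ because 4 divides $A$. If $z_l\bmod4$ is uniform, then $s_l$ and $\Lambda(z_l)$ are independent and uniform on $\{\pm1\}$ and $[0,1]$. This gives the claim for $z_{l+1}=A\Lambda(z_l)+\theta_{l+1}$. The second claim follows because $z_l\mapsto z_l+2$ changes the sign of $h_l$. Finally, $\mathbb Eh_l^2=1/3$, and $h_i$ is a function of $z_l\bmod2$ for $i>l$. $\square$

For a target $G^*$ and a batch of $n$ samples, the population and empirical losses are
$$\Phi(b,V)=\tfrac12\|G-G^*\|^2,\qquad \widehat\Phi(b,V)=\frac3{2n}\sum_{i=1}^n(G(x_i)-y_i)^2 .$$

**Training.** The method has a decay time $K$ and a noise level $\nu$. For $t=0,\dots,T-1$, set $\lambda=\frac18e^{-t/K}$, draw a fresh batch and an independent vector $\xi$ uniform on $[-1,1]^L$, and update
$$V\leftarrow\arg\min_V\ \widehat\Phi(b,V)+\lambda\|V\|_1,\tag{1}$$
$$b\leftarrow b-A^{-3}\lambda^2\,\nabla_b\widehat\Phi(b,V)+\nu\lambda\,\xi.\tag{2}$$
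At the end, perform (1) once more on a fresh batch with $\lambda=0$.

The noise in (2) scales as the square root of the step size, as in Langevin dynamics. The convex problem (1) may be replaced by a single proximal gradient step, with step size $\|f_l\|^{-2}$ for $V_l$ and with $V=0$ at the start of training. Our proof covers both versions.

## 3 Main result

We work in the following setting.

**Assumption 3.1.**

1. *$A$ is a sufficiently large absolute constant.*
2. *The target $G^*$ is a network as in Section 2, with arbitrary $b^*\in\mathbb R^L$ and $1\le|v_l^*|\le2$ for all $l$.*
3. *The samples $(x,y)$ are independent and identically distributed, with $x$ uniform on $[0,1]$, $\mathbb E[y\mid x]=G^*(x)$ and $|y|\le3L$.*

By the second condition, all layers contribute comparably to the target, and $L\le\|G^*\|^2\le4L$. Since $|G^*|\le2L$, the third condition permits label noise as large as $L$. Stars denote quantities of the target. Constants written $C$ or $O(\cdot)$ are absolute and **do not depend on $A$**.

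Replacing $(\theta_j^*,v_j^*)$ by $(\theta_j^*+2,-v_j^*)$ leaves $G^*$ unchanged. Given $b$, we always choose the representation with $\delta_j:=\theta_j-\theta_j^*\in[-1,1]$. The error of the first $k$ layers, measured on the scale of layer $k$, is
$$w^{(k)}=A^k(b_j-b_j^*)_{j\le k}=(u^{(k)},\delta_k),\qquad u^{(k)}\in\mathbb R^{k-1}.$$
Training is driven by the correlations
$$c_l=\langle G^*,h_l\rangle,\qquad g_l=\big(\langle G^*,J_{jl}\rangle\big)_{j\le l}.$$
Vectors are padded with zeros where needed.

Let $R(\delta)=3\,\mathbb E[\sigma(z)\sigma(z+\delta)]$ for $z$ uniform modulo 4. This function is even and 4-periodic, with $R(0)=1$. For $|\delta|\le2$ we have $R''(\delta)=-3\,\mathbb E[\sigma'(z)\sigma'(z+\delta)]=-3(1-|\delta|)$. Hence for $|\delta|\le1$,
$$R(\delta)=1-\tfrac32\delta^2+\tfrac12|\delta|^3,\qquad 0\le R(\delta)\le\tfrac32(1-|\delta|).\tag{3}$$

The key lemma says that once the layers below $k$ are accurate, layer $k$ interacts essentially only with its counterpart in the target.

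**Lemma 3.2.** *Fix $k$, write $w^{(k)}=w=(u,\delta)$, and suppose $|u|\le5$. Put*
$$\rho_k=\min\{|u|/A+A^{-3},\ (L-k+1)|u|/A\},$$
$$Q(\delta)=3\operatorname{diag}(1-|\delta|,\dots,1-|\delta|,\,1-|\delta|/2).$$
*Let $U=\sum_{j<k}u_j\pi_j$, where the $\pi_j$ are independent uniform signs. Then:*

*(a) $c_k=v_k^*\,\mathbb ER(\delta+U)+O(\rho_k)=v_k^*R(\delta)+O(\rho_k+|u|^2)$.*

*(b) $g_k=-v_k^*Q(\delta)w+O(\rho_k+|u|^2)$ in Euclidean norm.*

*(c) $|c_l|\le C(l-k)^2$ for all $l>k$.*

The proof is in Appendix B. Part (b) shows that a layer which correlates with the target also corrects all biases below it, at its own resolution $A^{-k}$. This is how polynomially many noisy samples determine $b_1$ to exponential accuracy. Parts (a) and (b) also give
$$|c_l-v_l^*|+|g_l|\le C(L-l+1)|w^{(l)}|\qquad\text{if }|w^{(l)}|\le1.\tag{4}$$

We take the following notion from Nguyen et al. (2019).

**Definition 3.3.** *A bad local valley is a connected component of a set $\{\Phi<\alpha\}$ on which $\Phi$ has positive infimum.*

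**Theorem 3.4.** *Under Assumption 3.1, there is a constant $C_0$, depending only on $A$, such that the following hold for all $L\ge2$.*

1. ***Training succeeds in polynomial time.*** *Let $\varepsilon,p\in(0,1)$, and choose*
$$\nu=\frac{\varepsilon}{A^7L},\quad K\ge\frac{C_0L^2}{\varepsilon^2}\log\frac{2L}p,\quad T=\lceil KL\log A\rceil,\quad n\ge\frac{C_0L^4}{\varepsilon^2}\log\frac{2T}p .$$
*From every initial $b$, with probability at least $1-p$, the trained network satisfies $\sup_x|G(x)-G^*(x)|\le\varepsilon$.*

2. ***Shallow networks fail.*** *Every ReLU network $F$ with $q$ hidden layers, $H$ hidden units, and arbitrary weights and skip connections satisfies*
$$\|F-G^*\|^2\ge\Big(1-C\,\frac{q\log(H+1)+\log L}{L}\Big)\|G^*\|^2 .$$

3. ***Fixed features fail.*** *Fix $v^*$ and draw the $\theta_l^*$ independently and uniformly from $[0,4)$. Every $M$-dimensional space $\mathcal S\subset L^2[0,1]$ chosen independently of $\theta^*$ satisfies*
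$$\mathbb E\min_{F\in\mathcal S}\|F-G^*\|^2\ge\Big(1-\frac{4(\log_2M+3)}L\Big)\|G^*\|^2 .$$

4. ***The loss $\Phi$ has a bad local valley.***

**Proof.**

**1.** Put $\zeta=A^{-4}\varepsilon/\sqrt L$, so that $\nu=A^{-3}\zeta/\sqrt L$.

*Step 1: one iteration.* Write $\langle\cdot,\cdot\rangle_n$ for the empirical version of the inner product. Call a batch *good* if, at the current $b$,

- all $\langle y,h_l\rangle_n$ and $\langle y,J_{jl}\rangle_n$ are within $\zeta L^{-1/2}$ of their means, and
- all $\langle h_i,h_l\rangle_n$ and $\langle h_i,J_{jl}\rangle_n$ are within $\zeta L^{-3/2}$ of their means.

By Hoeffding's inequality, given the past, a batch is bad with probability at most $8L^3\exp(-n\zeta^2/(CL^3))$. Thus all $T+1$ batches are good with probability at least $1-p/2$.

Let $S_a(r)=\operatorname{sign}(r)(|r|-a)_+$. Both versions of (1) satisfy
$$v_l=S_{\lambda A^l}\Big(\langle y,h_l\rangle_n-\sum_i\big(\langle h_i,h_l\rangle_n-\mathbf 1_{i=l}\big)v_i'\Big).$$
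Here $v'=v$ for exact minimization, by the optimality condition, and $v'$ is the previous iterate for the proximal step.

Bessel's inequality gives $\|c\|_1\le2L$. On a good batch we therefore have $\|v\|_1\le2L+\zeta\sqrt L+\zeta\|v'\|_1$. So $\|v\|_1\le4L$ in both versions, as long as all batches are good. Also $\langle G,\partial_{b_j}G\rangle=0$, since $\|G\|=|v|$ does not depend on $b$. It follows that
$$v_l=S_{\lambda A^l}(c_l+e_l),\qquad-\nabla_b\widehat\Phi=\sum_lA^lv_l(g_l+e_l'),\tag{5}$$
where $|e_l|\le5\zeta/\sqrt L$, $e_l'\in\mathbb R^l$ and $|e_l'|\le5\zeta$. Below we follow the process until the first bad batch.

*Step 2: stages.* For $k=1,\dots,L$, let *stage $k$* consist of the iterations with
$$\tau:=\lambda A^k\in(1/8,A/8].$$
The stages partition the run. Within stage $k$, write $w=(u,\delta)=w^{(k)}$ and
$$\beta=A^{-3}\tau^2\in\big[A^{-3}/64,\ A^{-1}/64\big].$$
Suppose that at some iteration of this stage
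$$|u|\le A^{-1/2}.\tag{6}$$
This condition is vacuous for $k=1$.

For $l>k$, the threshold $\lambda A^l>A^{l-k}/8$ exceeds $|c_l+e_l|$ by Lemma 3.2(c). Hence $v_l=0$. For $l\le k$, Lemma 3.2(a) gives
$$c_l+e_l=v_l^*R(\delta_l)+O(1/A),\qquad|v_l|\le3.\tag{7}$$
By (5), the update (2) becomes
$$w^+=w+\beta v_kg_k+\beta Y+O(\beta\zeta),\qquad Y=\sum_{l<k}A^{l-k}v_lg_l.\tag{8}$$
The error term includes the injected noise, whose norm is at most $\nu\tau\sqrt L\le8\beta\zeta$.

For $l<k$ we have $w^{(l)}=A^{l-k}(u_1,\dots,u_l)$, so Lemma 3.2(b) yields
$$g_l=-3v_l^*w^{(l)}+O\big(A^{-1/2}|w^{(l)}|+A^{-3}\big).$$
For $k\ge2$, summing over $l$ gives
$$Y=-m'A^{-2}u+O\big(A^{-5/2}|u|+A^{-4}\big),\qquad m'=3v_{k-1}v_{k-1}^*\in[2,18].\tag{9}$$
The range of $m'$ follows from (7), because $|\delta_{k-1}|\le A^{-3/2}$ and the threshold of layer $k-1$ is at most $1/8$.

*Step 3: the lower layers stay accurate.* Suppose $v_k\ne0$. Then $|c_k+e_k|>1/8$, so (7) shows that $R(\delta)\ge1/20$ and that $v_k$ has the sign of $v_k^*$. By (3), $1-|\delta|\ge1/30$. The first $k-1$ coordinates of $v_kg_k$ are therefore
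$$-m|v_k|u+O(|v_k|/A)\qquad\text{for some }m\in[1/10,6].$$
This statement also holds when $v_k=0$.

For $k\ge2$, put $\mu=m|v_k|+m'A^{-2}$. Then $\beta\mu\le1$. From (8), (9) and $\zeta\le A^{-4}$ we get
$$|u^+|\le(1-\beta\mu)|u|+C\beta\mu/A\le\max\{|u|,C/A\}.$$
Thus, if (6) holds at the start of a stage, it holds throughout that stage, whatever $\delta$ does.

*Step 4: the new layer approaches its target.* Consider the last part of the stage, where $\tau\le1/2$. It has at least $K\log4-1\ge K$ iterations. The last coordinate of $w$ moves by
$$\beta v_k\big(-3v_k^*(1-|\delta|/2)\delta+O(1/A)\big)+\nu\tau\xi_k .$$
Suppose $|\delta|>1/2$. By Step 3, the first term vanishes or points towards 0. Both terms have size at most $1/8$.

Let $W=\operatorname{dist}(\delta,1+2\mathbb Z)^2\in[0,1]$. By symmetry, assume $\delta\in(1/2,1]$. Then $\delta^+\in(0,2)$ before any change of representation, so $W^+=(1-\delta^+)^2$. Since $\xi_k$ is centered and independent of the batch,
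$$\mathbb E[W^+\mid\text{past and current batch}]\ge W+\nu^2\tau^2/3\ge W+\nu^2/192 .$$

Stop when $|\delta|\le1/2$, when the current batch is bad, or after $N_0=\lceil384/\nu^2\rceil$ iterations. By optional stopping, the expected number of iterations performed is at most $192/\nu^2$. Hence all $N_0$ are performed with probability at most $1/2$.

Repeat this argument $\lceil\log_2(2L/p)\rceil$ times. Except with probability $p/(2L)$, either a bad batch occurs or $|\delta|\le1/2$ is reached within $K/2$ iterations.

*Step 5: contraction.* Let $|\delta|\le1/2$ and $\tau\le1/2$. Then $R(\delta)\ge11/16$, so (5) and (7) give $v_kv_k^*\in[1/8,6]$. The diagonal entries of $Q(\delta)$ lie in $[3/2,3]$. Hence
$$|\delta^+|\le(1-3\beta/16)|\delta|+C\beta/A\le1/2,$$
and these conditions persist until the end of the stage. Lemma 3.2(b), (8) and (9) now give
$$|w^+|\le(1-\beta/8)|w|+C\beta(A^{-3}+\zeta).\tag{10}$$

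For $k=L$, the term $A^{-3}$ can be omitted from (10). Indeed, $\rho_L\le|u|/A$, and by (4),
$$|Y|\le C\sum_{l<L}(L-l+1)A^{2(l-L)}|w|\le CA^{-2}|w|.$$

At the start of this step $|w|\le1$, and at least $K/2\ge512A^3\log(1/\zeta)$ iterations remain. A stage $k<L$ therefore ends with $|w|\le CA^{-3}\le A^{-3/2}$. Since $u^{(k+1)}=Aw^{(k)}$, this is (6) for the next stage. By induction and a union bound, with probability at least $1-p$, all batches are good and the last stage ends with $|w^{(L)}|\le C\zeta$.

*Step 6: the output.* Every $\sigma_l$ is 1-Lipschitz, so $|f_l-f_l^*|\le\sum_{j\le l}|b_j-b_j^*|$. Therefore
$$\sum_l|h_l-h_l^*|\le2\sqrt L\,|w^{(L)}|.$$
The final fit gives $v=c+e$, and (4) shows that $\|v-v^*\|_1\le C|w^{(L)}|+5\zeta\sqrt L$. Consequently,
$$\sup_x|G-G^*|\le C\zeta\sqrt L=CA^{-4}\varepsilon\le\varepsilon .$$

**2.** On an interval where all earlier units are affine, each unit of the next layer adds at most one breakpoint. So $F$ has at most $P=(H+1)^q$ affine pieces. Clip $F$ to $[-2L,2L]$. This does not increase its error, and the result has total variation at most $4LP$. Lemma A.1 gives
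$$|\langle F,h_l^*\rangle|\le12LP\,2^{-l}.$$
With $l_0=\lceil\log_2(12LP)\rceil$, these bounds sum to at most 1 over $l>l_0$. By Bessel's inequality,
$$\|F-G^*\|^2\ge\sum_{l>l_0}\big(v_l^*-\langle F,h_l^*\rangle\big)^2\ge\|G^*\|^2-4l_0-4 .$$
The claim follows from $\|G^*\|^2\ge L$.

**3.** We show by induction on $l$ that every $F\in L^2[0,1]$ satisfies
$$\mathbb E_{\theta^*}\langle F,h_l^*\rangle^2\le2^{1-l}\|F\|^2.\tag{11}$$
For $l=1$ this is the Cauchy–Schwarz inequality.

For $l\ge2$, write $h_l^*=\phi(\Lambda(Ax+\theta_1^*))$, where $\phi$ is unit $l-1$ of the network with biases $\theta_2^*,\theta_3^*,\dots$. As $h_l^*$ has mean zero, we may assume that $F$ does too. Let $\widetilde F(z)=\mathbb E[F(x)\mid Ax\equiv z\bmod2]$. Then
$$\langle F,h_l^*\rangle=\langle F_1,\phi\rangle,\qquad F_1(t)=\tfrac12\big(\widetilde F(t-\theta_1^*)+\widetilde F(-t-\theta_1^*)\big).$$
For $t$ uniform on $[0,1]$, the two arguments of $\widetilde F$ are independent and uniform modulo 2. Thus $\mathbb E\|F_1\|^2\le\frac12\|F\|^2$. Since $\phi$ is independent of $\theta_1^*$, the induction hypothesis proves (11).

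Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Summing (11) over an orthonormal basis gives $\mathbb E\|\Pi h_l^*\|^2\le\min\{1,M2^{1-l}\}$. Adding 2 to $\theta_l^*$ changes the sign of $h_l^*$ and of no other unit, so cross terms have mean zero. Hence
$$\mathbb E\|\Pi G^*\|^2\le4\sum_l\min\{1,M2^{1-l}\}\le4(\log_2M+3).$$
The claim again follows from $\|G^*\|^2\ge L$.

**4.** Let $\mathcal B$ be the ball of all $b$ for which $w'=A^L(b-b^*)-(0,\dots,0,4,0)$ has norm at most $1/2$. Put $Z=w_L'+\sum_{j<L}w_j'\pi_j$.

On $\mathcal B$, inequality (4) gives $\sum_{l<L}|c_l-v_l^*|\le C/A$. Since $R$ has period 4, Lemma 3.2(a) gives $c_L=v_L^*\mathbb ER(Z)+O(1/A)$. By orthonormality,
$$\min_V\Phi=\tfrac12\sum_l\big((v_l^*)^2-c_l^2\big)=\tfrac12(v_L^*)^2\big(1-(\mathbb ER(Z))^2\big)+O(1/A).$$
At the center of $\mathcal B$ this is $O(1/A)$.

On the boundary, $\mathbb EZ^2=1/4$ and $\mathbb EZ^4\le3/16$. By (3) and $|R|\le1$, we have $|R(t)|\le1-t^2+t^4$ for all $t$. Thus $|\mathbb ER(Z)|\le15/16$ and $\min_V\Phi>1/20$ on the boundary. So some component of $\{\Phi<1/20\}$ lies in $\mathcal B\times\mathbb R^L$.

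By compactness of $\mathcal B$, it remains to exclude $G=G^*$ there. Lemma 2.1 shows that $\sigma'(z_{L-1})$ is orthogonal to $h_l$ for $l<L-1$. It is orthogonal to $h_{L-1}$ because $\sigma\sigma'$ has mean zero, and to $h_L$ because $\sigma'(z+2)=-\sigma'(z)$. Hence $G=G^*$ would force the last coordinate of $g_{L-1}$ to vanish. But on $\mathcal B$ we have $\delta_{L-1}\ge3/A$ and $|u^{(L-1)}|\le1/A$. By Lemma 3.2(b), that coordinate has absolute value at least $3/A-C/A^2>0$. $\square$

Part 3 covers the random feature procedure of Nguyen et al. (2019) on any architecture with $M$ connections to the output. It also covers every kernel method on $M$ samples, since the predictor lies in the span of $M$ functions determined by the inputs. In particular, the separation cannot be obtained by building suitable hidden layers into the initialization.

The skip connections of the target are what make it visible to gradients. Suppose the target were $h_L^*$ alone. At any fixed parameters of any model $F$, a partial derivative of the loss would depend on the target only through $\langle h_L^*,\partial F\rangle$. By (11), its mean square is at most $2^{1-L}\|\partial F\|^2$. This is the obstruction described by Shalev-Shwartz et al. (2017).

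## 4 Related work

Counting linear pieces to separate depths is due to Telgarsky (2016). Sums of iterated tent maps appear in Yarotsky (2017) and Daubechies et al. (2022). Our targets add an unknown shift in every layer. Malach and Shalev-Shwartz (2019) and Malach et al. (2021) show, in their settings, that gradient descent needs a weak shallow approximation of the target. Theorem 3.4 gives a class where a very weak one suffices: networks of constant depth and polynomial size explain only a fraction $O(\log L/L)$ of the variance.

Safran and Lee (2022), Ren et al. (2023) and Nichani et al. (2023) prove advantages of three layers over two under training. Abbe et al. (2021) learn staircase functions layer by layer. Ren et al. (2026) separate logarithmic from constant depth, using polynomial layers and layerwise coordinate descent. Daniely (2026) learns hierarchies of polynomial depth when every level is labeled. These works treat high-dimensional inputs, which we do not. Theorem 3.4 trains all layers jointly from a single label, in time polynomial in the depth, and that depth is necessary for polynomial size up to a logarithmic factor.

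The closest mechanism is the backward feature correction of Allen-Zhu and Li (2023), in which higher layers improve lower ones. Their targets also sum contributions from all layers, but have quadratic activations, rapidly decaying coefficients and very slowly growing depth. Fitting a chaotic system over a gradually longer horizon is a known technique in data assimilation (Pires et al., 1996). Here the decaying penalty produces such a schedule across layers.

Abbe and Sandon (2020) show that SGD can emulate any efficient learner on a network wired to encode it. Our learner has the target's own architecture and an arbitrary initial $b$. The dimension argument in part 3 is standard (Kamath et al., 2020). Ganguli and Constantinescu (2026) use the sawtooth to prove exponential suboptimality of the neural tangent kernel.

## 5 Conclusion

With skip connections to the output, a gradient method can learn networks of constant width and arbitrary depth in polynomial time, on a class that defeats both shallow networks and fixed features. This holds without over-parameterization and despite bad local valleys. Each layer joins when the penalty becomes small enough, and then refines all layers below it.

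The proof relies on the uniform input and the exact symmetries of the triangle wave, and it assumes exact arithmetic. The targets have exponentially large Lipschitz constants, which is unavoidable for an exponential depth separation at constant accuracy on an interval. Training the multiplicative hidden weights and treating the cross-entropy loss remain open.

## References

- E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. *COLT*, 2023.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*, 2022.
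- A. Ganguli and E. Constantinescu. A function-space dichotomy for compositional learning: Exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382, 2026.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- E. Malach and S. Shalev-Shwartz. Is deeper better only when shallow is good? *NeurIPS*, 2019.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. The connection between approximation, depth separation and learnability in neural networks. *COLT*, 2021.
- Q. Nguyen, M. C. Mukkamala and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. *ICLR*, 2019. arXiv:1809.10749.
- E. Nichani, A. Damian and J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. *NeurIPS*, 2023.
- C. Pires, R. Vautard and O. Talagrand. On extending the limits of variational assimilation in nonlinear chaotic systems. *Tellus A*, 1996.
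- Y. Ren, Z. Wang and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
- Y. Ren, M. Zhou and R. Ge. Depth separation with multilayer mean-field networks. *ICLR*, 2023.
- I. Safran and J. D. Lee. Optimization-based separations for neural networks. *COLT*, 2022.
- S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Mathematical tools

Hoeffding's inequality states that the mean of $n$ independent variables in $[-B,B]$ deviates from its expectation by more than $a$ with probability at most $2e^{-na^2/(2B^2)}$.

We also need to know that deep units oscillate quickly. Write $\mathrm{TV}$ for total variation.

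**Lemma A.1.** *Let $0\le j<l$. Let $\psi$ be a function of $x\in[0,1]$ if $j=0$, and a function of $z_j\in\mathbb R/2\mathbb Z$ if $j\ge1$. Then*
$$|\mathbb E[\psi h_l]|\le\mathrm{TV}(\psi)\,(2/A)^{l-j}.$$

**Proof.** Write $h_l=\phi_j(|h_j|)$ and $P_j(t)=\int_0^t\phi_j$. We claim that $P_j(1)=0$ and $|P_j|\le(2/A)^{l-j}$. For $j=l-1$, this follows from $\phi_j(t)=\sigma(At+\theta_l)$.

Suppose the claim holds for some $j\ge1$. Then $\widetilde P_j(z)=\Lambda'(z)P_j(\Lambda(z))$ is a continuous 2-periodic primitive of $\phi_j\circ\Lambda$, with the same bound. Since
$$P_{j-1}(t)=A^{-1}\big(\widetilde P_j(At+\theta_j)-\widetilde P_j(\theta_j)\big),$$
the claim holds for $j-1$.

Now integrate by parts against $P_0$ or $\widetilde P_j$, using that $z_j$ is uniform modulo 2. There are no boundary terms. $\square$

## B Proof of Lemma 3.2

We replace the trained network by its linearization around the target, one layer at a time.

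**Hybrid networks.** For $j\le k$, define
$$D_j=\sum_{i\le j}A^{j-i}\delta_i\,s_i^*\cdots s_{j-1}^*,\qquad\text{so that}\qquad D_{j+1}=As_j^*D_j+\delta_{j+1}.$$
The variable $D_j$ depends only on $s^*_{<j}=(s_1^*,\dots,s_{j-1}^*)$. By Lemma 2.1,
$$(\mathbb ED_j^2)^{1/2}=|w^{(j)}|\le A^{j-k}|u|\qquad(j<k).\tag{12}$$

*Hybrid $j$* has pre-activations
$$z_j^{[j]}=z_j^*+D_j,\qquad z_{i+1}^{[j]}=A\Lambda(z_i^{[j]})+\theta_{i+1}\quad(i\ge j).$$
Its signs are $s_i^{[j]}=s_i^*$ for $i<j$, and $s_i^{[j]}=\Lambda'(z_i^{[j]})$ for $i\ge j$. Hybrid 1 is the trained network.

Say that a *split* occurs at $j$ if the segment from $z_j^*$ to $z_j^*+D_j$ contains an integer. Given $s^*_{<j}$, this has probability at most $|D_j|$. Without a split, $\Lambda$ is affine on that segment. In that case $s_j^{[j]}=s_j^*$ and $z_{j+1}^{[j]}=z_{j+1}^{[j+1]}$.

We treat two kinds of test function together:
$$X^{[j]}=\sigma(z_l^{[j]})\quad\text{for a fixed }l\ge k,$$
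$$X^{[j]}=\sigma'(z_k^{[j]})\sum_{i\le k}\alpha_i\,s_i^{[j]}\cdots s_{k-1}^{[j]}\quad\text{for a fixed unit vector }\alpha\in\mathbb R^k.$$
In the second case put $l=k$. Then $\langle G^*,X^{[1]}\rangle$ equals $c_l$ or $\alpha\cdot g_k$, respectively.

**One replacement.** Fix $j<k$, and put $r=l-j$ and $\Delta_j=X^{[j]}-X^{[j+1]}$. Then $\Delta_j$ is a function of $(s^*_{<j},z_j^*\bmod2)$ that vanishes unless a split occurs at $j$. By Lemma 2.1,
$$\langle h_i^*,\Delta_j\rangle=0\qquad(i\le j).$$

Both $X^{[j]}$ and $X^{[j+1]}$ are bounded in absolute value by a function $B$ of $s^*_{<j}$. In the first case take $B=1$. In the second take
$$B=\Big|\sum_{i<j}\alpha_is_i^*\cdots s_{j-1}^*\Big|+r+1 .$$
In either case $(\mathbb EB^2)^{1/2}\le3r$. The Cauchy–Schwarz inequality and (12) give
$$|\langle h_i^*,\Delta_j\rangle|\le6\,\mathbb E[B|D_j|]\le CrA^{j-k}|u|\qquad(i>j).\tag{13}$$

For large $i$ we use oscillation. Fix $s^*_{<j}$ and regard $X^{[j]}$ as a function of $z_j^*\in\mathbb R/2\mathbb Z$. Cutting where $z_j^{[j]}$ is an integer produces two arcs. On each arc the next pre-activation is affine, with range of length at most $A$. Cutting where it is an integer multiplies the number of arcs by at most $A+1$.

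After $r$ such rounds there are at most $2(A+1)^r$ arcs, and $X^{[j]}$ is affine on each. The same count holds for $X^{[j+1]}$, with the first cuts made where $z_j^*$ is an integer. Thus $\mathrm{TV}(\Delta_j)\le16B(A+1)^r$. Lemma A.1, applied conditionally on $s^*_{<j}$, gives
$$|\langle h_i^*,\Delta_j\rangle|\le Cr(A+1)^r(2/A)^{i-j}\le CrA^{2r-(i-j)/2}.\tag{14}$$

Using (13) for $i-j\le10r$ and (14) for the remaining $i$, we obtain
$$|\langle G^*,\Delta_j\rangle|\le Cr^2A^{j-k}|u|+CrA^{-3r}.\tag{15}$$
Using (13) for all $i$, we obtain instead
$$|\langle G^*,\Delta_j\rangle|\le Cr(L-j)A^{j-k}|u|.\tag{16}$$

**Parts (a) and (b).** Let $l=k$. Then $r=k-j$ and $L-j\le(L-k+1)r$. Summing (15) over $j<k$, doing the same for (16), and taking the smaller result gives
$$|\langle G^*,X^{[1]}-X^{[k]}\rangle|\le C\rho_k .$$

The function $X^{[k]}$ is orthogonal to $h_i^*$ for $i<k$, by Lemma 2.1. It is also orthogonal to $h_i^*$ for $i>k$: given $s^*_{<k}$, the shift $z_k^*\mapsto z_k^*+2$ changes the sign of $X^{[k]}$ and preserves $h_i^*$. Only $i=k$ remains.

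The signs $\pi_i=s_i^*\cdots s_{k-1}^*$ for $i<k$ are uniform, and independent of each other and of $z_k^*\bmod4$. With these signs, $D_k=\delta+U$. Put $\pi_k=1$. Since $\alpha$ was arbitrary,
$$c_k=v_k^*\,\mathbb ER(\delta+U)+O(\rho_k),\qquad g_k=v_k^*\big(\mathbb E[\pi_iR'(\delta+U)]\big)_{i\le k}+O(\rho_k).$$

The function $R''$ is bounded and 3-Lipschitz, while $\mathbb EU=0$ and $\mathbb EU^2=|u|^2$. Taylor's formula gives
$$\mathbb ER(\delta+U)=R(\delta)+O(|u|^2),\qquad\mathbb ER'(\delta+U)=R'(\delta)+O(|u|^2).$$
For $i<k$, averaging over $\pi_i$ first gives
$$\mathbb E[\pi_iR'(\delta+U)]=u_i\big(R''(\delta)+O(|u|)\big).$$
Substituting $R''(\delta)=-3(1-|\delta|)$ and $R'(\delta)=-3(1-|\delta|/2)\delta$ proves (a) and (b).

**Part (c).** Let $l>k$. Since $r=l-j\le(l-k)(1+k-j)$ and $|u|\le5$, the bounds (15) sum over $j<k$ to at most $C(l-k)^2$.

The remaining function $X^{[k]}=\sigma(z_l^{[k]})$ depends only on $(s^*_{<k},z_k^*\bmod2)$, so it is orthogonal to $h_i^*$ for $i\le k$. It is bounded by 1. Given $s^*_{<k}$, its total variation is at most $8(A+1)^{l-k}$, by the count above. Bound $|\langle h_i^*,X^{[k]}\rangle|$ by 3 for $k<i\le k+10(l-k)$, and by Lemma A.1 for larger $i$. This gives $|\langle G^*,X^{[k]}\rangle|\le C(l-k)$, and (c) follows. $\square$
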